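# Safe and Stable Control on the Maximal Safe Set: For Integrator Chains, a Formula Valid for All Bounds Exists Exactly up to Four Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stabilization of $m$-level cascades in which every level is confined to a box and the input is unbounded. For $m=2$, Portella Delgado and Goel gave an explicit stabilizing controller that keeps the whole box invariant. We extend their theorem to every $m$, assuming for $m\ge3$ that the matrices coupling consecutive levels are constant. The whole box then cannot be kept invariant, so it is replaced by the maximal safe set. A locally Lipschitz static feedback keeps this set invariant under bounded matched disturbances. Without disturbance, it gives exponential convergence from every point of the set. An example shows that the constancy assumption cannot be dropped. For integrator chains with $m\le4$, the feedback is a semialgebraic function of the state and the bounds. For $m\ge5$, no locally bounded feedback that is safe on the maximal set for all bounds is definable in an o-minimal structure. This excludes formulas built from algebraic operations, exponentials and the usual sigmoids. For $m=6$, the obstruction holds for each individual box in an open set of boxes.

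## I. Introduction

Mechanical systems are often subject to simultaneous limits on position, velocity, acceleration and higher derivatives. A controller for such a system should be stabilizing and explicit. It should also be non-conservative, meaning that it succeeds from every state from which safety is possible.

Portella Delgado and Goel [1, Theorem 1] obtained all three properties for two-level nonlinear systems. Their constraint-lifting controller keeps a box invariant and gives asymptotic convergence. It requires an exact model and a drift that vanishes exactly at zero velocity. They indicate that the design extends to longer cascades. This raises the question addressed here: for how many levels can the three properties be achieved together?

Barrier Lyapunov functions [2] and high-order control barrier functions [3] apply at any order, but in general certify only part of the maximal safe set. Doeser et al. [4] derived analytic invariant sets for input-bounded integrators of order at most four, which corresponds to $m\le5$ below. Fisher and Annaswamy [5] gave analytic safety filters of any order, without a claim of maximality.

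For linear systems with state and input constraints, Stoorvogel, Saberi and Shi [6] proved semi-global stabilization in the recoverable region. Their feedback depends on a chosen compact set of initial states. Mahmood and Mhaskar [7] treat the whole null controllable region when only the input is constrained.

Several results suggest that integrator chains become harder at order four. Without state constraints, reach sets are semialgebraic at every order [8]. With box constraints, the time-optimal problem is solved at order three [9] and can chatter at order four [10]. Landau's problem on the half-line has explicit constants at orders two and three, while at higher orders it is solved through a limit of splines [11]. These results do not exclude a formula for a safe feedback, since even chattering trajectories can be generated by an algebraic law.

| Method | Levels | Initial states covered | Form |
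|---|---|---|---|
| Constraint lifting [1] | $m=2$ | Whole box | Elementary |
| Analytic filters [5] | Any | Tuned subset | Algebraic |
| Semi-global design [6] | Any | Chosen compact subset of the recoverable region | Depends on the subset |
| This paper (Assumptions 1 and 2) | Any | Whole maximal safe set | For integrator chains, one formula for all bounds if and only if $m\le4$ |

The paper makes three contributions.

- First, Theorem 1 extends the guarantees of [1] to any number of levels, with constant coupling matrices when $m\ge3$. Already for $m=2$, it removes the drift condition and adds exponential stability and invariance under matched disturbances.
- Second, Proposition 4 shows that the extension fails for state-dependent coupling at $m=3$.
- Third, Theorem 2 answers the question above for integrator chains: the limit is four levels. To our knowledge, no earlier result rules out an explicit non-conservative controller for a linear chain with box constraints.

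Section II formulates the problem, and Section III constructs and analyzes the controller. Section IV justifies the constancy assumption. Section V treats integrator chains, and Section VI concludes. Two longer proofs are in the appendices.

## II. Problem Formulation and Preliminaries

### A. Notation

The diagonal matrix with diagonal $q$ is $D(q)$. Absolute values and inequalities of vectors are taken componentwise. We write $\mathcal C=(-1,1)^n$ and $s_+=\max\{s,0\}$. The map $\operatorname{sat}_\ell$ clips each component to $[-\ell,\ell]$. The letter $C$ denotes a constant that may change between occurrences.

### B. System Description

For $m\ge2$ and $x_i,u\in\mathbb R^n$, consider
$$
\dot x_i=g_i(x_1)x_{i+1}\quad(1\le i<m),\qquad
\dot x_m=f_m(x)+g_m(x)u+D(\bar x_m)d. \tag{1}
$$
The functions $f_m$ and $g_i$ are $C^1$ on the whole space. The disturbance is measurable and satisfies $\|d(t)\|_\infty\le\bar d$ for a known $\bar d\ge0$. Given positive vectors $\bar x_i$, the safe set and the target are
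$$
\mathcal S=\{x:|x_i|<\bar x_i,\ i=1,\dots,m\},\qquad x_{\rm d}=(x_{1\rm d},0,\dots,0)\in\mathcal S.
$$

**Assumption 1.** The matrices $g_1,\dots,g_m$ are nonsingular on $\mathcal S$.

**Assumption 2.** Either $m=2$, or $g_1,\dots,g_{m-1}$ are constant.

**Remark 1.** Every system considered in [1] satisfies both assumptions. Nothing is assumed about the zeros of $f_m$.

Introduce
$$
y=(x_1-x_{1\rm d},x_2,\dots,x_{m-1}),\quad v=D(\bar x_m)^{-1}x_m,\quad u=g_m^{-1}\big(D(\bar x_m)w-f_m\big). \tag{2}
$$
We identify $x$ with $(y,v)$, so that $\mathcal S=\mathcal Y\times\mathcal C$ for an open box $\mathcal Y$. The dynamics become
$$
\dot y=Ay+Bv,\qquad \dot v=w+d. \tag{3}
$$
For $m=2$, we have $A=0$ and $B=g_1(x_1)D(\bar x_2)$. For $m\ge3$, the pair $(A,B)$ is constant and controllable, and $A$ is nilpotent.

When $B$ is constant, controllability of (3) with $d=0$ gives the *steering property*: for each $t_0>0$, any state $\xi$ can be steered to zero in time $t_0$ along a trajectory of norm at most $C\|\xi\|$.

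### C. The Maximal Safe Set

The *maximal safe set* $\mathcal R$ consists of the states from which some locally integrable input keeps $x(t)\in\mathcal S$ for all $t\ge0$ when $d=0$. No controller is safe on a larger set.

Let $\mathcal K$ be the set of $y$ from which some measurable $v(t)\in\overline{\mathcal C}$ keeps the solution of $\dot y=Ay+Bv$ in $\overline{\mathcal Y}$ forever. This is a viability kernel in the sense of [12]. Put $\mathcal R_0=\operatorname{int}\mathcal K\times\mathcal C$.

**Proposition 1.** Under Assumptions 1 and 2, $\mathcal K$ is compact and convex, $0\in\operatorname{int}\mathcal K$, and $\mathcal R\subseteq\mathcal R_0$. Moreover, $\mathcal R=\mathcal S$ if and only if $m=2$.

*Proof.* For $m=2$, the choice $v=0$ shows that $\mathcal K=\overline{\mathcal Y}$. Driving $v$ linearly to zero in a short enough time shows that $\mathcal R=\mathcal S$.

Let $m\ge3$. Convexity follows from linearity, and closedness from weak-* compactness of the set of admissible $v(\cdot)$. The steering property gives $0\in\operatorname{int}\mathcal K$. A safe trajectory has positive distance from $\partial\mathcal S$ on $[0,1]$. By the steering property, every nearby initial state can therefore join it safely at time $1$. Hence $\mathcal R\subseteq\mathcal R_0$.

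Finally, choose $|x_2|<\bar x_2$ so that the first component of $g_1x_2$ is positive. Since $\ddot x_1=g_1g_2x_3$ is bounded on $\mathcal S$, the first component of $x_1$ must increase by a fixed positive amount along any safe trajectory. States closer than this amount to the corresponding face are not in $\mathcal R$. ∎

### D. Tame Functions

To show that no formula exists, we need a broad definition of a formula.

**Definition 1** ([13]). An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets and is closed under finite unions, complements, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A set is *tame* if it belongs to some o-minimal structure. A function is tame if its graph is tame.

A set described by a first-order formula in terms of one tame set and polynomial inequalities is tame. If the given set is semialgebraic, so is the new one, by the Tarski–Seidenberg theorem.

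**Remark 2.** One o-minimal structure contains the exponential and all analytic functions restricted to compact boxes, and is closed under antiderivatives of continuous functions of one variable [14]. It contains all the sigmoids and sigmoid integrals tabulated in [1]. It is closed under composition, inversion and differentiation. It also contains the unique minimizer of any finite-dimensional program with data in the structure, as a function of the parameters.

## III. Controller Synthesis

### A. State Transformation

Let $m\ge3$. The design aims at a scaled copy of $\mathcal K$, as in proximal aiming [15]. It uses sums of an invariant set and an ellipsoid, a standard set-theoretic device [16]. The scale is defined implicitly, as in the gain scheduling of [17]. The aiming is applied to a look-ahead state, which avoids differentiating a nonsmooth virtual control.

Since $-(A+I)$ is Hurwitz and $(A,B)$ is controllable, the equation $(A+I)P^{-1}+P^{-1}(A+I)^{\rm T}=BB^{\rm T}$ defines a matrix $P\succ0$. With $|e|_P^2=e^{\rm T}Pe$, this gives
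$$
e^{\rm T}PAe=\tfrac12\|B^{\rm T}Pe\|_2^2-|e|_P^2. \tag{4}
$$
Projections $\Pi$ and distances are taken in this norm. Let $r$ and $\bar r$ be the radii of the largest ball inside $\mathcal K$ and the smallest ball containing $\mathcal K$, both centered at $0$. Set
$$
L=\sup_{\mathcal S}|Ay+Bv|_P,\qquad \beta=\max_{|e|_P=1}\|B^{\rm T}Pe\|_\infty,
$$
$$
c=\min\Big\{\frac r4,\frac1{2\beta}\Big\},\qquad \tau=\min\Big\{\frac r{4L},\frac1{4+4\bar d}\Big\}.
$$
For $\rho\in[0,1)$, let $\tau_\rho=\tau(1-\rho)$ and define
$$
z=y+\tau_\rho(Ay+Bv),\qquad e=z-\Pi_{\rho\mathcal K}z,\qquad H(x,\rho)=|e|_P-c\rho(1-\rho). \tag{5}
$$
The function $H$ is Lipschitz on $\mathcal S\times[0,1)$. Its Lipschitz constant in $\rho$ is at most $\bar r+\tau L+c\le2\bar r$.

**Proposition 2.** For each $x\in\mathcal R_0$, the equation $H(x,\rho)=0$ has exactly one root $\rho(x)\in[0,1)$. The functions $\rho(x)$ and $e(x,\rho(x))$ are Lipschitz. At the root,
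$$
y\in\tfrac{1+\rho}2\mathcal K,\qquad |z|_P\le2\bar r\rho,\qquad \operatorname{dist}(y,\partial\mathcal K)\le3\bar r(1-\rho). \tag{6}
$$

*Proof.* We have $H(x,0)\ge0$. For $\rho$ near $1$, we have $z/\rho\in\mathcal K$ and hence $H<0$. A root therefore exists.

Let $\rho'>0$ be a root and let $0\le\rho<\rho'$. By convexity, $\rho'\mathcal K$ contains the $(\rho'-\rho)r$-neighborhood of $\rho\mathcal K$. The point $z$ moves by at most $(\rho'-\rho)r/4$ between the two parameter values. Since $e(x,\rho')\ne0$, it follows that $|e(x,\rho)|_P\ge|e(x,\rho')|_P+\frac34r(\rho'-\rho)$. As $c\le r/4$,
$$
H(x,\rho)\ge\tfrac r2(\rho'-\rho). \tag{7}
$$
This proves uniqueness. If $\rho(x')>\rho(x)$, then (7) gives
$$
\tfrac r2\big(\rho(x')-\rho(x)\big)\le H(x',\rho(x))-H(x,\rho(x)),
$$
so $\rho$ is Lipschitz.

At the root, $\operatorname{dist}(y,\rho\mathcal K)\le(c+\tau L)(1-\rho)\le r(1-\rho)/2$ and $|z|_P\le(\bar r+c)\rho$. These give the first two claims in (6). The third is immediate if $\rho=0$. Otherwise $z/\rho\notin\mathcal K$, and $|z/\rho-y|_P\le(2\bar r+\tau L)(1-\rho)$.

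Finally, $\Pi_{\rho\mathcal K}z=\rho\,\Pi_{\mathcal K}(z/\rho)$ for $\rho>0$, and $\Pi_{\mathcal K}$ is nonexpansive. For $0\le\rho<\rho'$, we obtain
$$
|\Pi_{\rho'\mathcal K}z-\Pi_{\rho\mathcal K}z|_P\le(\rho'-\rho)(\bar r+|z|_P/\rho').
$$
To compare two states, apply this to the $z$ of the state with the larger root. The last factor is then at most $3\bar r$, so $e(x,\rho(x))$ is Lipschitz. ∎

### B. Control Law

For $m\ge3$, evaluate (5) at $\rho=\rho(x)$ and set
$$
w=\frac{\alpha-v}{\tau_\rho},\qquad
\alpha=-\operatorname{sat}_{(1+\rho)/2}\big(\kappa B^{\rm T}Pe\big),\qquad
\kappa=\frac12+\frac{2n}{c^2(1-\rho)^2}. \tag{8}
$$

For $m=2$, the matrix $B$ depends on the state. In this case we use the recentered barrier of [18],
$$
W(y)=\sum_{i=1}^n\sum_\pm\big(s_i^\pm-\log(1+s_i^\pm)\big),\qquad s_i^\pm=\frac{\pm y_i}{\bar x_{1i}\pm x_{1{\rm d},i}},
$$
and set
$$
w_i=-(1-v_i^2)\big(B^{\rm T}\nabla W\big)_i-(1+2\bar d)v_i. \tag{9}
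$$
In both cases $u$ is given by (2) and is locally Lipschitz on $\mathcal R_0$.

### C. Stability Analysis

**Proposition 3.** Along any solution of (3) and (8) in $\mathcal R_0$,
$$
\dot\rho\le-\frac c{4\bar r}\,\rho(1-\rho)
$$
for almost every $t$ at which $\rho>\tau\|d\|_\infty$.

*Proof.* Fix such a time $t$ at which the differential equation holds and $\rho(x(\cdot))$ is differentiable. Freeze $\rho$ in (5) at its value at $t$. Then, at time $t$,
$$
\dot z=Az+B(v+\tau_\rho\dot v)=Az+B(\alpha+\tau_\rho d).
$$

Put $k=\Pi_{\rho\mathcal K}z$ and $p=B^{\rm T}Pe$. Some solution of $\dot k=Ak+\rho B\nu$ with $\nu(s)\in\overline{\mathcal C}$ starts at $k$ and stays in $\rho\mathcal K$. It satisfies $e^{\rm T}P(k(s)-k)\le0$. Dividing by $s$ and letting $s\downarrow0$ gives $e^{\rm T}PAk\le\rho\|p\|_1$.

The gradient of $\frac12|e|_P^2$ with respect to $z$ is $Pe$. Using $z=k+e$ and (4), we obtain
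$$
\frac{\rm d}{{\rm d}t}\tfrac12|e|_P^2\le-|e|_P^2+\sum_{i=1}^n\Big[(\rho+\tau_\rho\|d\|_\infty)|p_i|+\tfrac12p_i^2+p_i\alpha_i\Big].
$$
Here $\tau_\rho\|d\|_\infty\le\min\{\rho,(1-\rho)/4\}$ and $|p_i|\le\beta|e|_P\le(1-\rho)/2$. If $\alpha_i$ is saturated, the bracket is at most
$$
\Big(\rho+\frac{1-\rho}4+\frac{1-\rho}4-\frac{1+\rho}2\Big)|p_i|=0.
$$
Otherwise it is at most
$$
2\rho|p_i|-(\kappa-\tfrac12)p_i^2\le\frac{\rho^2}{\kappa-1/2}=\frac{|e|_P^2}{2n}.
$$
Thus $\frac{\rm d}{{\rm d}t}|e|_P\le-\frac12|e|_P$, and for $h\downarrow0$,
$$
H(x(t+h),\rho)\le-\tfrac h2c\rho(1-\rho)+o(h)<0.
$$
By (7), $\rho(x(t+h))<\rho$. The Lipschitz bound on $H$ gives $2\bar r\,[\rho-\rho(x(t+h))]\ge|H(x(t+h),\rho)|$. Dividing by $h$ proves the claim. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. Use (9) if $m=2$ and (8) if $m\ge3$. Then $\mathcal R=\mathcal R_0$, and the following statements hold.

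1. For every disturbance with $\|d(t)\|_\infty\le\bar d$, every solution starting in $\mathcal R$ exists and stays in $\mathcal R$ for all $t\ge0$.
2. If $d=0$, then $x_{\rm d}$ is exponentially stable and attracts every point of $\mathcal R$. In particular, $u(t)\to-g_m(x_{\rm d})^{-1}f_m(x_{\rm d})$.
3. On $\mathcal R$, $\|w\|\le C/\operatorname{dist}(y,\partial\mathcal K)$.

*Proof.* We prove the statements with $\mathcal R_0$ in place of $\mathcal R$. Statement 1 and Proposition 1 then give $\mathcal R=\mathcal R_0$.

*Case $m\ge3$.* Since $\tau\bar d<1/4$, Proposition 3 gives $\rho(t)\le\rho^*:=\max\{\rho(0),1/4\}$. By (6), $y$ remains in $\frac{1+\rho^*}2\mathcal K$. Also,
$$
\tau_\rho\dot v=\alpha+\tau_\rho d-v,\qquad \|\alpha+\tau_\rho d\|_\infty\le(3+\rho^*)/4.
$$
Hence $\|v(t)\|_\infty\le\max\{\|v(0)\|_\infty,(3+\rho^*)/4\}<1$. The solution stays in a compact subset of $\mathcal R_0$, which proves statement 1.

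Let $d=0$. The inequality of Proposition 3 then holds almost everywhere, since $\dot\rho=0$ almost everywhere on $\{\rho=0\}$. Thus $\rho$ decays exponentially. Moreover,
$$
\tau_\rho\dot y=z-y,\qquad \tau_\rho\dot v=\alpha-v,\qquad \tau(1-\rho^*)\le\tau_\rho\le\tau,
$$
and $\|z\|+\|\alpha\|\le C\rho$. Since $\rho$ is Lipschitz and vanishes at $x_{\rm d}$, variation of constants yields
$$
\|x(t)-x_{\rm d}\|\le Ce^{-\mu t}\|x(0)-x_{\rm d}\|.
$$
The constants $C$ and $\mu>0$ depend on the initial state only through $\rho^*$, which equals $1/4$ near $x_{\rm d}$. This proves statement 2. Statement 3 follows from $\|w\|_\infty\le2/\tau_\rho$ and (6).

*Case $m=2$.* Let $V=W-\frac12\sum_i\log(1-v_i^2)$. The second term is the sigmoid integral function of [1] for $\tanh$. The function $V$ is positive definite, its sublevel sets are compact in $\mathcal S$, and
$$
\dot V=\sum_{i=1}^n\frac{v_i\big(d_i-(1+2\bar d)v_i\big)}{1-v_i^2}.
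$$
Each summand is nonpositive if $|v_i|\ge1/2$ and is at most $\bar d$ otherwise. So $V$ grows at most linearly, which proves statement 1.

For $d=0$, a solution with $\dot V\equiv0$ has $v=0$ and $B^{\rm T}\nabla W=0$. Since $B$ is nonsingular and $W$ is strictly convex, $y=0$. LaSalle's principle gives attraction from all of $\mathcal S$. The linearization at the target is
$$
\ddot y+(1+2\bar d)\dot y+BB^{\rm T}\nabla^2W(0)\,y=0.
$$
It is exponentially stable, because a product of two positive definite matrices has positive eigenvalues. Statement 3 holds because $B$ is bounded on $\mathcal S$ and $\nabla W$ has only simple poles at the faces. ∎

**Remark 3.** The exponent in statement 3 cannot be lowered, even for the double integrator. Let $\delta$ be the distance to a position limit, and suppose $|\dot x_2|\le C\delta^{-s}$ with $s<1$. Starting at distance $\delta_0$, the kinetic energy can fall by at most $C\delta_0^{1-s}/(1-s)$ before the limit is reached. For fixed outward speed and small $\delta_0$, this is not enough. By comparison, the law of [1] with the $\operatorname{atanh}$ lifting grows like $\delta^{-2}$ for this system.

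## IV. Motivation for the Constancy Assumption

With state-dependent coupling, a safe trajectory may have to choose between two sides of an obstacle.

**Proposition 4.** There is a smooth system (1) with $m=3$, $n=2$ and $d=0$ that satisfies Assumption 1, and for which no locally Lipschitz feedback on $\mathcal R$ keeps $\mathcal R$ invariant for all time.

*Proof.* Let $\chi:\mathbb R\to[0,10]$ be smooth and supported in $[-\frac1{20},\frac1{20}]$, with $\chi(0)=10$. Take
$$
g_1=\begin{bmatrix}1&\chi'(x_{12})\\0&1\end{bmatrix},\qquad g_2=g_3=I,\qquad f_3=0,
$$
with $\bar x_1=(10,10)$, $\bar x_2=(3,3)$ and $\bar x_3=(1,1)$. The variable $q=(x_{11}-\chi(x_{12}),x_{12})$ satisfies $\dot q=x_2$ and $\ddot q=x_3$. The point $q=0$ is unsafe. Consider the initial states
$$
q=(-1,s),\qquad \dot q=(2,0),\qquad x_3=0,\qquad |s|\le2.
$$

All of them belong to $\mathcal R$. For $s\ge0$, let $x_3$ equal $\frac34(-1,1)$, $\frac34(-1,-1)$ and $\frac34(-1,0)$ on $[0,1]$, $[1,2]$ and $[2,\frac83]$, respectively, and zero afterwards. The motion ends at rest. It has $q_1\le-\frac3{32}$ for $t\le\frac12$ and $q_2\ge\frac3{32}$ for $t\ge\frac12$. Throughout, $-1\le q_1\le\frac53$ and $0\le q_2\le\frac{11}4$. All constraints hold with a margin, so $x_3$ can be replaced by a Lipschitz approximation with the same integral and $x_3(0)=0$. For $s<0$, reverse the second component.

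Along any safe trajectory from these states, $\dot q_1>1$ and $|q_2-s|<\frac12$ on $[0,1]$. Thus $q_1$ crosses zero exactly once in $(0,1)$, and does so transversally. Under a locally Lipschitz feedback, the value of $q_2$ at the crossing is continuous in $s$. It has opposite signs at $s=\pm2$, so some trajectory reaches $q=0$. ∎

## V. Application to Integrator Chains

Now let $g_i=I$ and $f_m=0$. We write $\mathcal K(\bar x)$ for the kernel with $x_{1\rm d}=0$; other targets only translate it. It is a product of $n$ scalar kernels, so its properties need only be established for $n=1$.

**Definition 2.** A feedback defined on a set containing $\mathcal R$ is *non-conservative* if it is locally bounded on $\mathcal R$ and, for $d=0$, the closed loop has from every point of $\mathcal R$ an absolutely continuous solution that stays in $\mathcal S$ forever.

Neither continuity nor stability is required. Even so, such a feedback determines the kernel.

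**Proposition 5.** If a non-conservative feedback is tame, then $\mathcal K(\bar x)$ is tame. If a tame function $u(x,\bar x)$ is non-conservative for every $\bar x$, then $\{(y,\bar x):y\in\mathcal K(\bar x)\}$ is tame.

*Proof.* Let $\mathcal O$ be the set of points of $\mathcal S$ near which the feedback is defined and bounded. By Theorem 1, $\mathcal R$ is open and convex and contains $0$. Clearly $\mathcal R\subseteq\mathcal O$.

Suppose $x^*\in\mathcal O\cap\partial\mathcal R$. Safe solutions from points of $\mathcal R$ near $x^*$ stay in a fixed compact ball in $\mathcal S$ for a fixed time $t_0$. By the steering property, $x^*$ can safely join one of them at time $t_0$. Hence $x^*\in\mathcal R$, which contradicts openness.

It follows that $\mathcal R=\{x:sx\in\mathcal O\text{ for all }s\in[0,1]\}$. The kernel is the closure of the projection of $\mathcal R$. Both descriptions are first-order, uniformly in $\bar x$. ∎

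For $m=2$ the kernel is the closed box. For $m=3$ it is the part of the closed box where the stopping point is admissible, that is, $\big|x_1+x_2|x_2|/(2\bar x_3)\big|\le\bar x_1$.

For $m=4$, divide all states and bounds by $\bar x_4$, so that $\bar x_4=1$. For a point with $x_2>0$, define
$$
\gamma_*=\min\{\bar x_3,\sqrt{2\bar x_2},\sqrt[3]{3\bar x_1}\},\qquad
\gamma_0=\sqrt{\big((-x_3)_+^2-2x_2\big)_+},
$$
$$
\hat x_2=x_2+\tfrac12(x_3)_+^2,\qquad \omega(s)=\sqrt{x_3^2+2x_2-2s},
$$
$$
\Delta(\gamma)=\int_{x_2}^{\hat x_2}\frac{s\,{\rm d}s}{\omega(s)}+\int_0^{\hat x_2}\frac{s\,{\rm d}s}{\min\{\omega(s),\bar x_3,\sqrt{\gamma^2+2s}\}}.
$$
This is the distance traveled along a jerk-limited braking profile. Such profiles are well known (see [4], [9]). We prove the next statement because it is needed for every choice of bounds, including those for which the two position limits interact.

**Proposition 6.** Let $m=4$, $n=1$ and $\bar x_4=1$. A point of the closed box with $x_2>0$ lies in $\mathcal K(\bar x)$ if and only if
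$$
\hat x_2\le\bar x_2,\quad \gamma_0\le\gamma_*,\quad x_1+\Delta(\gamma_*)\le\bar x_1,\quad x_1+\Delta(\gamma_0)-\tfrac23\gamma_0^3\ge-\bar x_1. \tag{10}
$$
The kernel is the closure of the set of these points and their negatives.

*Proof.* See Appendix A. ∎

**Proposition 7.** Let $n=1$.

(a) For $m\ge5$, the set $\{(y,\bar x):y\in\mathcal K(\bar x)\}$ is not tame.

(b) For $m=6$, the set $\mathcal K(\bar x)$ is not tame whenever
$$
\bar x_2=\tfrac5{24},\quad \bar x_6=1,\quad \bar x_1>\tfrac2{15},\quad \bar x_3>\tfrac13,\quad \bar x_4>\tfrac12,\quad \bar x_5>1. \tag{11}
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** Consider the integrator chain with $m\ge2$ levels and any $n$.

1. If $m\le4$, the controller of Theorem 1 is a semialgebraic function of $(x,\bar x,x_{1\rm d},\bar d)$.
2. If $m\ge5$, no tame function $u(x,\bar x)$ is a non-conservative feedback for every $\bar x$.
3. If $m=6$, there is a nonempty open set of bounds $\bar x$, none of which admits a tame non-conservative feedback $u(x)$.

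*Proof.* For $m=2$, the law (9) is rational. For $m=3$ and $m=4$, the kernel is semialgebraic jointly in the state and the bounds. Indeed, the integrals defining $\Delta$ split into at most four ranges with semialgebraic endpoints, and each integrand has an algebraic primitive. The constants, the projection and the root in Section III have first-order definitions in terms of the kernel. This proves statement 1.

Statement 2 follows from Propositions 5 and 7(a).

For statement 3, the scaling $x_i(t)\mapsto s_1s_2^{\,i}x_i(s_2t)$ with $s_1,s_2>0$ maps kernels linearly onto kernels. It normalizes any $\bar x$, continuously, to $\bar x_2=5/24$ and $\bar x_6=1$. The other conditions in (11) are open, so Propositions 5 and 7(b) apply on an open set. ∎

**Remark 4.** For $m=3,4$, evaluating (8) requires a projection onto an explicitly given convex set and one scalar root. For $m\ge5$, the kernel is defined by an infinite-horizon convex problem. By Theorem 2 and Remark 2, no non-conservative controller can replace this problem, for all bounds, by a fixed finite-dimensional program with data in one o-minimal structure.

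## VI. Conclusions

The safe stabilization theorem of [1] extends to any number of levels with constant coupling, once the box is replaced by the maximal safe set. The extension gives invariance under bounded matched disturbances and exponential convergence in their absence. It can fail for state-dependent coupling at three levels.

For integrator chains, a non-conservative controller given by one tame formula in the state and the bounds exists exactly when $m\le4$. The obstruction for an individual box is proved only for $m=6$. The corresponding question for $m=5$ and for $m\ge7$ is left open.

## Appendix A. The Four-Level Kernel

Write $\xi(t)$ for the velocity along a trajectory, so that $|\ddot\xi|\le1$. The symbols $x_1,x_2,x_3$ denote the initial state.

*Turning states.* Suppose an admissible trajectory has $\xi(t_0)=0$ and $\dot\xi(t_0)=-\gamma\le0$. Then $\xi(t_0+t)\le-\gamma t+t^2/2$. This parabola has minimum $-\gamma^2/2$, and its integral over $[0,2\gamma]$ is $-\frac23\gamma^3$. Hence
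$$
\gamma\le\gamma_*. \tag{12}
$$
Conversely, repeating the parabola with alternating signs shows that
$$
(s,0,-\gamma)\in\mathcal K\quad\text{if}\quad 0\le\gamma\le\gamma_*\ \text{ and }\ -\bar x_1+\tfrac23\gamma^3\le s\le\bar x_1. \tag{13}
$$

*Braking profiles.* For $\gamma\ge\gamma_0$, let $\xi_\gamma$ first rise to $\hat x_2$ with $\ddot\xi_\gamma=-1$ if $x_3>0$. Let it then descend to zero with
$$
\dot\xi_\gamma=-\min\Big\{\omega(\xi_\gamma),\,\bar x_3,\,\sqrt{\gamma^2+2\xi_\gamma}\Big\}.
$$
The condition $\gamma\ge\gamma_0$ ensures that the initial slope is $x_3$. The profile has consecutive arcs with $\ddot\xi_\gamma=-1,0,1$, some possibly empty. Its integral is $\Delta(\gamma)$, which is continuous in $\gamma$. Its final slope lies in $[-\gamma,0]$.

*Necessity.* The first condition in (10) follows from $\ddot\xi\ge-1$. The second and fourth are trivial if $\gamma_0=0$.

If $\gamma_0>0$, then $\xi(t)\le x_2+x_3t+t^2/2$. This parabola agrees with $\xi_{\gamma_0}$ up to its first zero, where its slope is $-\gamma_0$. The first zero $t_0$ of $\xi$ comes no later, so $\dot\xi(t_0)\le x_3+t_0\le-\gamma_0$. Now (12) gives the second condition. Integrating up to the second zero of the parabola gives the fourth.

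For the third condition, it suffices to show that $\xi\ge\xi_{\gamma_*}$ until the profile ends. On the first two arcs this follows from $\dot\xi\ge\max\{x_3-t,-\bar x_3\}$. On the last arc, $\xi-\xi_{\gamma_*}$ is concave and starts nonnegative. If it became negative, it would remain negative and strictly decreasing. Then $\xi$ would vanish on this arc with $\dot\xi<\dot\xi_{\gamma_*}\le-\gamma_*$, contradicting (12).

*Sufficiency.* Consider the two closed subsets of $[\gamma_0,\gamma_*]$ defined by
$$
x_1+\Delta(\gamma)\le\bar x_1\qquad\text{and}\qquad x_1+\Delta(\gamma)-\tfrac23\gamma^3\ge-\bar x_1.
$$
Both are nonempty by (10). They cover the interval because $\frac23\gamma^3\le2\bar x_1$, so they intersect. For $\gamma$ in the intersection, $\xi_\gamma$ respects all bounds and ends at a state of the form (13).

The last claim of Proposition 6 holds because $\mathcal K$ is a symmetric convex body. ∎

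## Appendix B. Non-Tameness of the Kernel

We perturb a periodic trajectory that touches the constraints infinitely often. Different contacts limit the perturbation in different directions, which produces a subset of $\mathbb R$ with infinitely many components. The Euler spline and the cubic eigensplines used below are classical, as is the use of spline kernels to prove derivative inequalities [11], [19].

### 1) Splines

Let $T_j=2j+1$ and
$$
\theta=\sqrt{5/6},\qquad \lambda=\frac{1-\theta}{1+\theta}=11-2\sqrt{30}<\frac1{21},\qquad a=5+6\theta,\qquad b=\theta(1+\theta).
$$
On $[-1,1]$, put
$$
E(t)=\frac{t^4-6t^2+5}{24},\qquad \varphi_\pm(t)=t^3\mp3\theta t^2+2t.
$$
Extend these by $E(t+2)=-E(t)$ and $\varphi_\pm(t+2)=-\lambda^{\pm1}\varphi_\pm(t)$. Comparing derivatives at $\pm1$, and using $6\theta-5=\lambda a$, gives $E\in C^3$ and $\varphi_\pm\in C^2$.

Let $E_1(t)=\int_0^tE$. The extrema of $E_1$, $E$ and $E'$ are all nondegenerate. They are
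$$
E_1(T_j)=(-1)^j\tfrac2{15},\qquad E(2j)=(-1)^j\tfrac5{24},\qquad E'(T_j)=-(-1)^j\tfrac13.
$$
Also $|E''|\le\frac12$, $|E'''|\le1$, and $E^{(4)}=(-1)^j$ on $(2j-1,2j+1)$.

Let $\Phi_\pm$ be the primitive of $\varphi_\pm$ with $\Phi_\pm(t+2)=-\lambda^{\pm1}\Phi_\pm(t)$. Since $\int_{-1}^1\varphi_\pm=\mp2\theta$, we have $\Phi_-(1)=b$ and $\Phi_+(1)=-\lambda b$.

For $\sigma\in\mathbb R$, set $\varphi=\varphi_-+\sigma\varphi_+$ and $\Phi=\Phi_-+\sigma\Phi_+$. Then
$$
\varphi(2j)=0,\qquad \frac{(-1)^j\varphi'(T_j)}a=\frac{(-1)^j\Phi(T_j)}b=\lambda^{-j}-\sigma\lambda^{j+1}. \tag{14}
$$

Write $Jh=(h,h',h'',h''')(0)$. Call $f\in W^{4,\infty}(0,\infty)$ *admissible* if $|f|\le\frac5{24}$ and $|f^{(4)}|\le1$.

### 2) Admissible perturbations

Fix $\sigma$ and an integer $k\ge0$, and define
$$
\psi=\varphi\ \text{ on }[0,T_k],\qquad \psi=(\sigma+\lambda^{-2k-1})\varphi_+-6a\lambda^{-k}E\ \text{ on }[T_k,\infty). \tag{15}
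$$
At $t=1$, the value and first two derivatives of both $\varphi_-$ and $\lambda^{-1}\varphi_+-6aE$ are $(3+3\theta,\,a,\,6+6\theta)$. Shifting by $2k$ shows that $\psi\in C^2$. Let $\Psi$ be the primitive of $\psi$ with $\Psi(0)=\Phi(0)$.

**Proposition 8.** For small $\epsilon>0$, there is an admissible $f$ with a primitive $F$ such that
$$
Jf=J(E+\epsilon\varphi)+O(\epsilon^2),\qquad F(0)=\epsilon\Phi(0)+O(\epsilon^2),
$$
$$
\sup|f'|\le\tfrac13-\epsilon\inf_{j\ge0}(-1)^j\psi'(T_j)+O(\epsilon^2),
$$
$$
\sup F\le\tfrac2{15}+\epsilon\sup_{j\ge0\text{ even}}\Psi(T_j)+O(\epsilon^2).
$$
Moreover, $F-E_1$ and its first four derivatives are uniformly $O(\epsilon)$, and $f$ has bounded primitives of every order.

*Proof.* In the sense of distributions,
$$
\psi^{(4)}=\sum_{j\ge0}c_j\delta_{T_j}-6a\lambda^{-k}\mathbf 1_{t>T_k}E^{(4)},\qquad c_j=O(\lambda^j).
$$
Let $I_j$ be the interval of length $\epsilon|c_j|$ with endpoint $T_j$, on the side where $E^{(4)}=-\operatorname{sgn}c_j$. Define
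$$
\nu=\sum_j\big(\operatorname{sgn}(c_j)\mathbf 1_{I_j}\,{\rm d}s-\epsilon c_j\delta_{T_j}\big),\qquad R(t)=\tfrac16\int(s-t)_+^3\,{\rm d}\nu(s).
$$
The $j$th summand of $\nu$ has mass zero. Its integral against a function with Lipschitz constant $M$ on $I_j$ is at most $M\epsilon^2c_j^2$ in absolute value. Therefore
$$
|R|+|R'|+|R''|\le C\epsilon^2e^{-t},\qquad R'''(0)=0,\qquad R'''=O(\epsilon).
$$

Put $f=E+\epsilon\psi+R$ and $F=E_1+\epsilon\Psi-\int_t^\infty R$. Since $R^{(4)}=\nu$, the point masses in $f^{(4)}$ cancel. The choice of the $I_j$ gives $|f^{(4)}|\le1$.

The functions $\Psi,\psi,\psi'$ are bounded and Lipschitz, and the extrema of the periodic functions $E_1,E,E'$ are nondegenerate. The suprema of $F$, $|f|$ and $|f'|$ can therefore be evaluated at the unperturbed extremal points, with error $O(\epsilon^2)$. This gives the two stated inequalities. It also gives $|f|\le\frac5{24}+O(\epsilon^2)$, because $(-1)^j\psi(2j)\le0$. Multiplying $f$ and $F$ by $1-C\epsilon^2$ makes $f$ admissible and preserves all the estimates.

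Finally, $f$ is a multiple of the antiperiodic function $E$ plus an exponentially decaying function. Both have bounded primitives of every order. ∎

### 3) Necessary inequalities

**Proposition 9.** Fix $\sigma$ and $j\ge0$. Suppose that admissible functions $f$ satisfy $Jf=J(E+\epsilon\varphi)+o(\epsilon)$ along a sequence $\epsilon\downarrow0$. Then
$$
|f'(T_j)|\ge\tfrac13-\epsilon a(\lambda^{-j}-\sigma\lambda^{j+1})+o(\epsilon). \tag{16}
$$
If $j$ is even, then also
$$
\int_0^{T_j}f\ge\tfrac2{15}+\epsilon\big(\Phi(T_j)-\Phi(0)-6\theta b\lambda^{-j}\big)+o(\epsilon). \tag{17}
$$

*Proof.* Call a continuous piecewise polynomial $Q$ *alternating* if, for every integer $i$:

- $(-1)^iQ\ge0$ on $[2i,2i+2]$;
- the jump of $Q'''$ at $2i+1$ is zero or has sign $(-1)^{i+1}$.

On $[0,2]$, the defining formulas give $\varphi_+\ge0$ and $\varphi_-(s)\ge2\min\{s,2-s\}$. The jump of $\varphi_\pm'''$ at $2i+1$ is $6(-1)^{i+1}\lambda^{\pm i}(1+\lambda^{\pm1})$. Hence $\varphi_\pm$ are alternating.

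*First kernel.* Let $Q_1=(\varphi_--\varphi_+)/(6\theta)$ for $s\ge0$, and $Q_1=0$ for $s<0$. On $[0,2]$, we have $Q_1=s^2-4(s-1)_+^3\ge0$. For $i\ge0$ and $s\in[0,2]$,
$$
6\theta(-1)^iQ_1(2i+s)=\lambda^{-i}\varphi_-(s)-\lambda^i\varphi_+(s)\ge6\theta\lambda^iQ_1(s)\ge0.
$$
For $s>0$, the jumps of $\varphi_-'''$ dominate those of $\varphi_+'''$. Thus $Q_1$ is alternating.

*Second kernel.* Let $q_0$ be the $2$-periodic $C^2$ function equal to $s^2-s^4/2$ on $[-1,1]$. Define
$$
12\,Q_2=\varphi_--Q_1+q_0\mathbf 1_{s\ge0}.
$$
Since $q_0-Q_1=-s^4/2$ on $[0,1]$, the function $Q_2$ is $C^3$ at zero. Between knots, $Q_2^{(4)}=-\mathbf 1_{s>0}$. For $s\ge0$,
$$
12\,Q_2=\big(1-\tfrac1{6\theta}\big)\varphi_-+\tfrac1{6\theta}\varphi_++q_0,\qquad 1-\tfrac1{6\theta}>\tfrac45.
$$
On this half-line, $0\le q_0\le\frac12|\varphi_-|$. The jumps of $q_0'''$ equal $24$, while those of $\varphi_-'''$ exceed $132$ in magnitude. Thus $Q_2$ is alternating.

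*Integration by parts.* Take $Q=Q_1$, or take $Q=Q_2$ with $j$ even. Set
$$
p(t)=(-1)^jQ(T_j-t),\qquad \mathcal B[h]=ph'''-p'h''+p''h'-p'''h.
$$
The kernel $p$ vanishes at odd integers, decays exponentially together with its derivatives, and satisfies $pE^{(4)}=|p|$. Between knots, $\mathcal B[h]'=ph^{(4)}-p^{(4)}h$. For $h\in W^{4,\infty}(0,\infty)$, it follows that
$$
-\mathcal B[h](0^+)=\int_0^\infty ph^{(4)}+\sum_{i\ge1}\mu_i(-1)^ih(2i)+\ell(h).
$$
The coefficients $\mu_i$ come from the jumps of $p'''$, and they are nonnegative because $Q$ is alternating. The last term is
$$
\ell(h)=-2(-1)^jh'(T_j)\ \text{ for }Q_1,\qquad \ell(h)=\int_0^{T_j}h\ \text{ for }Q_2.
$$

For $h=f-E$, admissibility makes the integral and the sum nonpositive. Since $\mathcal B[h](0^+)$ is linear in $Jh$,
$$
\ell(f-E)\ge-\epsilon\,\mathcal B[\varphi](0^+)+o(\epsilon). \tag{18}
$$

To evaluate the right side, integrate by parts on $(0,T_j)$ with $h=\varphi$. No interior jump contributes, since $p$ and $\varphi$ each vanish at the knots of the other. For $Q_1$, this gives $-\mathcal B[\varphi](0^+)=\ell(\varphi)$. Then (14) and (18) yield (16).

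For $Q_2$, it gives
$$
-\mathcal B[\varphi](0^+)=\ell(\varphi)-\tfrac1{12}\big(2\varphi''+6\theta\varphi'+6\varphi\big)(T_j).
$$
At $t=1$, the expression in parentheses equals $0$ for $\varphi_+$ and $60(1+\theta)=72\theta b$ for $\varphi_-$. The right side is therefore $\ell(\varphi)-6\theta b\lambda^{-j}$, and (18) yields (17). ∎

### 4) Proof of Proposition 7(a)

Let $\Sigma$ be the set of $\sigma<0$ with the following property. Along some sequence $\epsilon\downarrow0$, there are bounds $\bar x$ and points of $\mathcal K(\bar x)$ such that
$$
\bar x_{m-4}=\tfrac5{24},\qquad \bar x_m=1,\qquad \bar x_{m-3}\le\tfrac13-\epsilon a\sqrt{|\sigma|}+o(\epsilon),
$$
$$
(x_{m-4},\dots,x_{m-1})=J(E+\epsilon\varphi)+o(\epsilon).
$$
This property is first-order: it says that for every $\delta>0$ there is a choice with $0<\epsilon<\delta$ and errors at most $\delta\epsilon$. If the family of kernels were tame, $\Sigma$ would be tame.

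Let $\sigma=-\lambda^{-2j-1}$. By (16), applied to $f=x_{m-4}(\cdot)$, membership in $\Sigma$ would require $\sqrt{|\sigma|}\le2\lambda^{-j}$. This is false because $\lambda<1/4$.

Let $\sigma=-\lambda^{-2k}$, and use this $k$ in (15). For $j<k$, (14) gives
$$
(-1)^j\psi'(T_j)\ge a|\sigma|\lambda^{j+1}\ge a\lambda^{-k}.
$$
For $j\ge k$,
$$
(-1)^j\psi'(T_j)=a\big(2\lambda^{-k}-\lambda^{j-2k}+|\sigma|\lambda^{j+1}\big)\ge a\lambda^{-k}.
$$
Take $x_{m-4}(\cdot)=f$ from Proposition 8. Use its bounded primitives for the lower levels, and choose the unspecified bounds large. This shows that $\sigma\in\Sigma$.

Thus $\Sigma$ both contains and omits negative numbers of arbitrarily large magnitude. It is not a finite union of points and intervals. ∎

### 5) Proof of Proposition 7(b)

Fix bounds satisfying (11). Let $\Sigma$ be the set of $\sigma>0$ for which, along some sequence $\epsilon\downarrow0$, there are points of $\mathcal K(\bar x)$ with
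$$
x_1=\bar x_1-\tfrac2{15}+\epsilon\big(\Phi(0)+b\sqrt\sigma\big)+o(\epsilon),\qquad (x_2,\dots,x_5)=J(E+\epsilon\varphi)+o(\epsilon).
$$
As before, $\Sigma$ is tame if $\mathcal K(\bar x)$ is tame.

Suppose $\sigma\in\Sigma$ and $j\ge0$ is even. The constraint $x_1(T_j)\le\bar x_1$, together with (17) and (14), gives
$$
\sqrt\sigma\le(6\theta-1)\lambda^{-j}+\sigma\lambda^{j+1}\le5\lambda^{-j}+\sigma\lambda^{j+1}.
$$
For $\sigma=5\lambda^{-2j-1}$ this implies $\sqrt{5/\lambda}\le10$, which is false because $\lambda<1/21$.

Now let $k$ be odd and $\sigma=2\lambda^{-2k}$. For even $j<k$, (14) gives $\Psi(T_j)\le-(2-\lambda)b\lambda^{-k}$. For even $j>k$, integrating (15) gives
$$
\Psi(T_j)=-2b\lambda^{-k}-b(\sigma+\lambda^{-2k-1})\lambda^{j+1}-\tfrac85a\lambda^{-k}\le-2b\lambda^{-k}.
$$
With $F$ from Proposition 8, set
$$
x_1(t)=\bar x_1-\tfrac2{15}+\epsilon b\sqrt\sigma+F(t).
$$
Since $\sqrt2<2-\lambda$, we have $x_1(t)\le\bar x_1$ for all $t\ge0$ when $\epsilon$ is small. The bounds on $x_2$ and $x_6$ hold because $f$ is admissible. The lower bound on $x_1$ and the bounds on $x_3,x_4,x_5$ follow from the strict inequalities in (11). Hence $\sigma\in\Sigma$.

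So $\Sigma$ both contains and omits arbitrarily large numbers, and it is not tame. ∎
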